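\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Inferring dissipation from one variable by tuning the baths:\\
an exact threshold and the cost in time for harmonic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary scalar Gaussian signal is symmetric under time reversal, even when its source dissipates. Lucente \emph{et al.} proposed to recover the entropy production by repeating the measurement at different bath temperatures, and did so for two variables. We find the limits of this strategy for overdamped harmonic networks of $D$ variables, one of which is observed and takes part in every normal mode. Suppose that $h$ hidden baths are out of reach and all other baths have calibrated thermostats. If $h(h+1)/2<D$, then $D-h+1$ exact spectra determine the entropy production, for almost every stiffness matrix and all temperatures. If $h(h+1)/2\ge D$, every such network has twins of arbitrarily large entropy production which cannot be told apart from it, even with forces and feedback on the controlled variables. Finite records are much more restrictive. Let the relaxation rates span a ratio of at most $\kappa$, and let the temperature of the observed variable be bounded away from zero. Then confirming equilibrium takes a time at least of order $e^{\gamma h(h+1)}$, whatever $D$, with an explicit $\gamma=\gamma(\kappa)$. We construct networks, and a test using strong forces, which attain this exponent to leading order in $h$.
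\end{abstract}

\maketitle

\section{Introduction}

Experiments seldom reach all the variables of a system, so one must ask which properties of the whole can be recovered from the part that is seen. Out of equilibrium, the property of main interest is the entropy production rate $\sigma$. Linear systems are an awkward case. A single variable $y$ of such a system is a stationary Gaussian process, and its statistics are the same forward and backward in time~\cite{weiss,crisanti}. An equilibrium system and a dissipative one can even produce exactly the same process $y$.

Lucente, Baldassarri, Puglisi, Vulpiani and Viale~\cite{lucente} analysed this obstacle and proposed a remedy, called ``a posteriori'' response. One turns a knob which changes some bath temperatures, records $y$ again, and combines the records. For the Brownian gyrator~\cite{filliger,ciliberto}, which has $D=2$ variables, they obtained $\sigma$ from two records. For larger systems they counted the records needed to fit the amplitudes of the correlation function, and suggested that the method could succeed in particular setups.

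Here we determine how far the method can go. We study overdamped harmonic networks in which $y$ takes part in every normal mode. The bath of $y$ and some of the other baths have calibrated thermostats, and the remaining $h$ baths are uncontrolled. Both of our main results are governed by the number
\begin{equation}
M=\frac{h(h+1)}{2}.
\end{equation}

The first concerns perfect data. If $M<D$, the protocol determines $\sigma$ for almost every stiffness matrix and all temperatures. If $M\ge D$ it fails for every network, and the data give no upper bound on $\sigma$, even when response experiments on the controlled variables are added. Thus all but about $\sqrt{2D}$ baths must be controlled.

The second concerns records of finite length. Let the relaxation rates lie in $[1,\kappa]$, and let the temperature of the bath of $y$ be bounded away from zero. We ask how long it takes to confirm a given equilibrium network against rivals with $\sigma\ge\sigma_0$. For the \emph{most favourable} network, of any size, and with forces of any strength, this time obeys
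\begin{equation}\label{eq:main}
\ln\tau=\gamma h^2+O(h\ln h),\qquad
\gamma=\gamma(\kappa)=\frac{\pi K(1/\kappa)}{K(\sqrt{1-\kappa^{-2}})}\ \ge\ \frac{\pi^2}{2\ln 4\kappa},
\end{equation}
for every fixed $\sigma_0>0$. Here $K(k)$ is the complete elliptic integral of the first kind with modulus $k$. The lower bound is explicit. If $\kappa=100$ and the bath of $y$ can be cooled at most tenfold, ten uncontrolled baths already require more than $10^{28}$ relaxation times.

Section~\ref{sec:pitfall} introduces the model and a three-variable example. Section~\ref{sec:nogo} gives the two lower bounds, and Section~\ref{sec:wayout} shows that both are sharp. Section~\ref{sec:variants} treats uncalibrated knobs and non-reciprocal forces, and Section~\ref{sec:concl} concludes. The longer proofs are in the three Appendices.

\subsection{Short review of related approaches}

Most methods of thermodynamic inference give lower bounds on $\sigma$~\cite{seifert}. For overdamped systems such bounds can be extracted from the correlations of one variable~\cite{dechant,dgs,diterlizzi,baiesi}, and a second observed channel can expose a hidden drive~\cite{bi}. Our question is whether $\sigma$ can be determined, which also needs an upper bound. Correlation and response together give the heat released to the observed bath~\cite{harada}, and in a two-variable model they give the whole of $\sigma$~\cite{moueddene}. With two hidden variables, the fluctuation-dissipation relation of $y$ can hold without detailed balance; see the account in~\cite{moueddene} of the work of Loos and Klapp. The observation cost of detecting non-equilibrium at finite time resolution is studied in~\cite{aznagulov}. Our bounds hold at perfect resolution.

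The closest mathematical results come from systems theory. Anderson described the minimal linear models of a given covariance~\cite{anderson}. Mehra observed that the outputs of a known system can fix only a limited number of entries of its noise covariance~\cite{mehra}; see also~\cite{rajamani}. The dimension count in Theorem~\ref{th:twins} is of this kind. The ambiguity of spectral factors in network reconstruction is discussed in~\cite{hayden}. It is also well known that sums of exponentials are hard to resolve~\cite{mcwhirter,schulz}, and that Zolotarev's rational functions quantify ill-conditioning of this type~\cite{bt}. We borrow that tool, along with the classical ideas of Fekete points and Auerbach bases. To our knowledge, the sharpness of the threshold when the couplings are unknown, and the law~\eqref{eq:main}, are new.

\section{A pitfall of temperature knobs}
\label{sec:pitfall}

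A \emph{network} $(A,T)$ is the Langevin system
\begin{equation}\label{eq:model}
\dot x+Ax=f+\xi,\qquad
\langle\xi_i(t)\xi_j(t')\rangle=2T_i\delta_{ij}\delta(t-t'),\qquad y=x_1 .
\end{equation}
The $D\times D$ stiffness matrix $A$ is symmetric and positive definite, $T=\diag(T_i)$ is positive, and $f$ is an external force. The eigenvalues $\lambda_\alpha$ of $A$ are the \emph{rates}. We call $A$ \emph{visible} if $e_1,Ae_1,\dots,A^{D-1}e_1$ span $\R^D$. Equivalently, the rates are distinct and no eigenvector is orthogonal to $e_1$. Almost every $A$ is visible.

For $f=0$ the stationary covariance $C$ solves $AC+CA=2T$. The local mean velocity is $V=(TC^{-1}-A)x$, and the entropy production rate is
\begin{equation}\label{eq:sigma}
\sigma(A,T)=\langle V^\top T^{-1}V\rangle=\Tr(T^{-1}ACA)-\Tr A .
\end{equation}
The response of $y$ to a force on $x_j$ is $R_j(t)=(e^{-At})_{1j}$, with Laplace transform $\Rh_j(s)$. The correlation function $\cC(t)$ of $y$ has spectrum
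\begin{equation}\label{eq:spectrum}
S(\om)=\int dt\,\cC(t)e^{-i\om t}=2\sum_jT_j|\Rh_j(i\om)|^2 .
\end{equation}

The indices are divided into a controlled set $J$, with $1\in J$, and an uncontrolled set $H$ of size $h$. The observer knows $D$, $J$ and the temperatures in $J$. An \emph{experiment} of duration $\tau$ starts in the steady state and records $y$ exactly on $[0,\tau]$. At finitely many prescribed instants, the observer may reset $T_j$ and $f_j$, for $j\in J$, to values which depend on the record so far. The forces may have any size. Changes of temperature, response measurements and sampled feedback are all included.

Consider now one more variable than the gyrator has, with $J=\{1\}$:
\begin{equation}
A=\begin{pmatrix}2&1&2\\1&2&2\\2&2&3\end{pmatrix},\qquad
T=\diag(1,\,1+4\eps,\,1-\eps),\qquad 0\le\eps<1 .
\end{equation}
Writing $L(s)=\det(s+A)$, one finds $\Rh_2=(1-s)/L$ and $\Rh_3=-2(1+s)/L$. The hidden temperatures therefore enter~\eqref{eq:spectrum} only through $T_2+4T_3=5$. At every setting of $T_1$, neither the correlation nor the response of $y$ depends on $\eps$. However, $C=A^{-1}+\eps ww^\top$ with $w=(0,2,-1)^\top$, and~\eqref{eq:sigma} gives
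\begin{equation}
\sigma=\frac{20\eps^2}{(1+4\eps)(1-\eps)} .
\end{equation}
The same data are thus compatible with every $\sigma\in[0,\infty)$.

\section{Two ``no-go'' theorems for controlled networks}
\label{sec:nogo}

It is convenient to allow noise matrices $T+\Delta$, where $\Delta$ is symmetric and supported on $H\times H$. This does not enlarge the class of models. A rotation $O$ of the variables in $H$ diagonalises $T+\Delta$ and replaces $A$ by $O^\top AO$. It leaves $y$, the controlled variables, the rates and $\sigma$ unchanged.

Adding a symmetric $\Delta$ to the noise matrix changes $S(\om)$ by $\Phi_\Delta(i\om)$ and $\cC(t)$ by $\phi_\Delta(t)$, where
\begin{equation}\label{eq:Phi}
\Phi_\Delta(s)=2\sum_{jk}\Rh_j(s)\Delta_{jk}\Rh_k(-s),\qquad
\phi_\Delta(t)=e_1^\top e^{-A|t|}Xe_1,\qquad
X=2\int_0^\infty du\,e^{-Au}\Delta e^{-Au}.
\end{equation}
For $v\perp e_1$ we also define
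\begin{equation}\label{eq:pv}
p_v(s)=L(s)\,e_1^\top(s+A)^{-1}v,\qquad L(s)=\det(s+A).
\end{equation}
This is a polynomial of degree at most $D-2$, and $\Rh_j=p_{e_j}/L$ for $j\ge2$. If $A$ is visible, $v\mapsto p_v$ is injective, and hence onto the real polynomials of degree at most $D-2$. Matrix norms are operator norms unless marked otherwise.

\begin{lemma}\label{lem:blow}
Let $A$ be visible, and let $\Delta\ne0$ be symmetric with $\Delta e_1=0$. Multiply $\Delta$ by a real number so that $T^{-1/2}\Delta T^{-1/2}$ has norm $1$ and has $-1$ as an eigenvalue. Then $\sigma(A,T+\eps\Delta)$ is a rational function of $\eps$, continuous on $[0,1)$, which diverges as $\eps\to1$.
\end{lemma}

\begin{proof}
Only the divergence needs an argument. For $0\le\eps<1$ we have $T+\eps\Delta\succeq T_1e_1e_1^\top$. The covariance therefore dominates $2T_1\int_0^\infty du\,e^{-Au}e_1e_1^\top e^{-Au}$, which is positive definite by visibility. Hence $ACA\succeq cI$ with $c>0$ independent of $\eps$, and $\sigma\ge c\Tr(T+\eps\Delta)^{-1}-\Tr A\to\infty$.
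\end{proof}

The next lemma reduces any experiment to the observation of one stationary process.

\begin{lemma}\label{lem:reduce}
Consider an experiment in which $T_1\ge\theta\ge0$ at all times, preparation included. Let $y_0$ be the stationary output of~\eqref{eq:model} with $f=0$, $T_1=\theta$, and $T_j=0$ for the other $j\in J$. Take two systems which differ only in the noise matrix on $H$. The total variation distance between their records is at most that between their laws of $y_0$ on $[0,\tau]$.
\end{lemma}

\begin{proof}
Split $\xi_1$ into independent parts with temperatures $\theta$ and $T_1(t)-\theta$. By linearity,
\[
y(t)=y_0(t)+\sum_{j\in J}\int_{-\infty}^tR_j(t-u)\Big[f_j(u)\,du+\sqrt{2(T_j(u)-\theta\delta_{j1})}\,dW_j(u)\Big],
\]
with Wiener processes $W_j$ independent of $y_0$. By induction over the resetting instants, the record is a function of $y_0|_{[0,\tau]}$ and of the $W_j$. This function is the same for both systems.
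\end{proof}

\subsection{Exact twins}

\begin{theorem}\label{th:twins}
Let $M\ge D$, let $A$ be visible and let $T$ be arbitrary. For every $\sigma'\ge\sigma(A,T)$ there is a network with entropy production $\sigma'$, and with the same rates and controlled temperatures, whose record has the same law as that of $(A,T)$ in every experiment.
\end{theorem}

\begin{proof}
For $\Delta$ supported on $H\times H$, the polynomial $L(s)L(-s)\Phi_\Delta(s)$ is even and has degree at most $2D-4$. It has $D-1$ coefficients, while $\Delta$ has $M\ge D$ free entries. So $\Phi_\Delta=0$ for some $\Delta\neq0$, which we scale as in Lemma~\ref{lem:blow}. The law of $y_0$ is then the same for all the noise matrices $T+\eps\Delta$. By Lemma~\ref{lem:reduce} with $\theta=0$, so is the law of the record. By Lemma~\ref{lem:blow}, some $\eps\in[0,1)$ gives the value $\sigma'$.
\end{proof}

\subsection{Records of finite length}

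Fix $\kappa>1$, $\sigma_0>0$ and $\theta\in(0,1]$. Let $(A,I)$ be an equilibrium network with rates in $[1,\kappa]$, and allow every experiment which keeps $T_1\ge\theta$. A \emph{rival} is a network $(A',T')$ with the same $D$ and $J$, with rates in $[1,\kappa]$, with $T_j'=1$ on $J$, and with $\sigma(A',T')\ge\sigma_0$.

An experiment \emph{confirms} $(A,I)$ if some decision rule accepts $(A,I)$ with probability at least $3/4$, and rejects each rival with probability at least $3/4$. The experiment and the rule may be tailored to $A$. Let $\tau(A)$ be the infimum of the durations of confirming experiments. Let $\tau_{\rm kn}(A)$ be the same infimum when the stiffness is known, so that only rivals with $A'=A$ count. Any method which reliably estimates $\sigma$ with an error below $\sigma_0/2$ provides such a rule.

\begin{theorem}\label{th:time}
For every $D$, every $h\ge1$ and every visible $A$ with rates in $[1,\kappa]$,
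\begin{equation}\label{eq:time}
\tau(A)\ \ge\ \frac{2\theta^2}{\kappa^4}\,e^{2\gamma(M-1)}-2,\qquad
\tau_{\rm kn}(A)\ \ge\ \frac{2\theta^2}{\kappa^4}\,e^{2\gamma(h-1)}-2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:time}. Its idea is that each free entry of $\Delta$ can be used to reduce the change of the spectrum by a factor $e^{-\gamma}$.

The bounds do not involve $\sigma_0$, so excluding a very large dissipation is no easier than they indicate. They do not involve $D$ either, so adding controlled variables cannot remove them. Nor do they rest on extreme temperatures: the same proof covers a network whose coldest bath is at $1/2$ and whose hottest is at most at $3/2$. For $\kappa=100$ we have $\gamma>0.823$, and $h=10$, $\theta=0.1$ give $\tau(A)>10^{28}$.

\section{The way out and its exact reach}
\label{sec:wayout}

\subsection{The protocol for $D$ variables}

We measure the stationary spectrum once at the original temperatures. Then, for each $j\in J$, we measure it again with $T_j$ alone changed by a known nonzero amount. This gives $D-h+1$ spectra. For the gyrator, $D=2$ and $h=1$, these are the two records of~\cite{lucente}.

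\begin{theorem}\label{th:ident}
Let $M<D$. For Lebesgue-almost every $A$, and for every $T$, the following holds. Any network with the same $D$, the same controlled temperatures and the same $D-h+1$ spectra differs from $(A,T)$ only by an orthogonal change of the variables in $H$ and by signs of those in $J$. In particular, it has the same entropy production.
\end{theorem}

Since $T$ is arbitrary, equilibrium is covered. There are two difficulties: spectra lose the phases of the $\Rh_j$, and having enough equations does not make them independent. Call $v\perp e_1$ \emph{rigid} if the conditions $w\perp e_1$, $|w|=|v|$ and $p_w(s)p_w(-s)=p_v(s)p_v(-s)$ force $w=\pm v$. The following lemma, proved in Appendix~\ref{app:generic}, removes both difficulties.

\begin{lemma}\label{lem:generic}
Almost every $A$ has these properties. (i) The vectors $e_2,\dots,e_D$ are rigid. (ii) If $M<D$, the map $\Delta\mapsto\Phi_\Delta$ is injective on symmetric matrices supported on $H\times H$. (iii) It is injective on diagonal matrices with $\Delta_{11}=0$.
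\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ident}]
Let $A$ be visible and satisfy Lemma~\ref{lem:generic}, and let $(A',T')$ give the same data. Subtracting spectra in~\eqref{eq:spectrum}, we get $\Rh'_j(s)\Rh'_j(-s)=\Rh_j(s)\Rh_j(-s)$ for $j\in J$.

In any network, $\Rh_1$ is a convex combination of the functions $1/(s+\lambda_\alpha)$. Its zeros and poles are therefore negative, and $s\Rh_1\to1$ as $s\to\infty$. It follows that $\Rh_1'=\Rh_1$, that is, $e_1^\top A'^ke_1=e_1^\top A^ke_1$ for all $k$. The two families $A'^ke_1$ and $A^ke_1$, $0\le k<D$, then have the same Gram matrix, and the second is a basis. The map $O$ sending the first to the second is orthogonal, and
\begin{equation}\label{eq:O}
A'=O^\top AO,\qquad Oe_1=e_1,\qquad \Rh'_j=p_{Oe_j}/L\quad(j\ge2).
\end{equation}
Rigidity now gives $Oe_j=\pm e_j$ for $j\in J$. Thus $\Delta=OT'O^\top-T$ is supported on $H\times H$. Equality of the original spectra means $\Phi_\Delta=0$, so $\Delta=0$ by (ii).
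\end{proof}

\subsection{The fastest possible confirmation}

\begin{theorem}\label{th:sharp}
Fix $\kappa$, $\sigma_0$ and $\theta$. For every $h\ge4$ there is a visible $A$ with rates in $[1,\kappa]$ and $D=M+1$ such that $\ln\tau(A)\le2\gamma M+O(h\ln h)$. There is also one with $D=h+1$ such that $\ln\tau_{\rm kn}(A)\le2\gamma h+O(\ln h)$. Hence, as $h\to\infty$,
\begin{equation}
\inf_A\ln\tau(A)=\gamma h^2+O(h\ln h),\qquad
\inf_A\ln\tau_{\rm kn}(A)=2\gamma h+O(\ln h),
\end{equation}
where the infima run over visible networks of all sizes, with $h$ uncontrolled baths and rates in $[1,\kappa]$.
\end{theorem}

The construction is in Appendix~\ref{app:sharp}. Note that $D=M+1$ is the smallest size which escapes Theorem~\ref{th:twins}. The test consists of a long passive record followed by a short response measurement with strong forces. If $A$ is known, the passive record is enough.

\section{Uncalibrated knobs and non-reciprocal forces}
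\label{sec:variants}

The knobs of~\cite{lucente} do not report the temperatures they produce. Without this information, the threshold drops from about $\sqrt{2D}$ uncontrolled baths to one.

\begin{proposition}
Suppose that the changes of the controlled temperatures are known, but not their original values.

(a) Let $h\ge2$ and let $A$ be visible. For any finite list of settings, there is another network with the same stationary spectra and a different entropy production at every setting.

(b) Let $h\le1$. For almost every $A$ and every $T$, the $D-h+1$ spectra of Section~\ref{sec:wayout} determine $\sigma$ among networks of size $D$.
\end{proposition}

\begin{proof}
(a) Let $\Delta$ be the sum of a symmetric matrix on $H\times H$ and a diagonal matrix on $J\setminus\{1\}$. There are $M+D-1-h\ge D$ free entries. As in Theorem~\ref{th:twins}, some $\Delta\ne0$ has $\Phi_\Delta=0$. Add $\eps\Delta$ to all the settings. For small $\eps$ they remain positive, and one rotation of $H$ diagonalises them all. By Lemma~\ref{lem:blow}, each entropy production is a nonconstant rational function of $\eps$, so it changes for all small $\eps\ne0$.

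(b) Repeat the proof of Theorem~\ref{th:ident}. Now $O$ is diagonal, and hence so is $\Delta$. The tail $S\sim2T_1/\om^2$ gives $\Delta_{11}=0$, and Lemma~\ref{lem:generic}(iii) gives $\Delta=0$.
\end{proof}

Part (a) holds all the more if the changes are unknown too. With a single knob on the observed bath, the case $D=2$ solved in~\cite{lucente} is therefore the largest in which $\sigma$ can be recovered without prior knowledge of the couplings.

Our lower bounds remain true if rivals with non-symmetric drift are admitted. Theorem~\ref{th:ident} does not, even for $h=0$. To see this, let $D\ge3$ and define $w\perp e_1$ by $p_w(s)=p_{e_D}(-s)$. The reflection $s\to-s$ induces a linear involution of $e_1^\perp$ different from $\pm I$. Hence $w_D\ne0$ and $w\ne\pm e_D$ for almost every $A$, by the averaging argument of Appendix~\ref{app:generic}. Let $G$ be the identity matrix with its last column replaced by $w$. The drift $G^{-1}AG$ has the same $|\Rh_j(i\om)|$ as $A$, and so the same spectrum at all temperatures. If it were symmetric, \eqref{eq:O} would give $|w|=1$, contradicting rigidity. At $T=I$ it is therefore out of equilibrium, while $A$ is in equilibrium.

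\section{Conclusions}
\label{sec:concl}

For visible harmonic networks with calibrated thermostats, ``a posteriori'' response determines the entropy production generically if $h(h+1)/2<D$, and never otherwise. The practical limit comes much earlier. To leading order, a record of length $\tau$ can confirm equilibrium for at most $\sqrt{\ln\tau/\gamma}$ uncontrolled baths, or for $\ln\tau/2\gamma$ if the stiffness matrix is known. Both numbers are attained. Beyond them, agreement of $y$ with the fluctuation-dissipation relation, within the statistical error, puts no upper bound on the dissipation.

Some questions remain open. Theorem~\ref{th:sharp} uses specially built networks, and typical ones may need longer. We have not shown that the exponent $\gamma h^2$ can be reached with bounded forces, or with stationary spectra alone. Finally, knobs which change the stiffness of hidden variables are not covered by our bounds.

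\appendix

\section{The lower bound on the observation time}
\label{app:time}

Write $[d,d']=|d-d'|/(d+d')$ for $d,d'>0$. We use the solution of Zolotarev's problem in the following form. For $0<a<b$ and $k\ge0$,
\begin{equation}\label{eq:zol}
e^{-\gamma(b/a)k}\ \le\ \min_{z_1,\dots,z_k\in[a,b]}\ \max_{d\in[a,b]}\ \prod_{i=1}^k\,[d,z_i]\ \le\ 2e^{-\gamma(b/a)k}.
\end{equation}
The middle quantity is the square root of the Zolotarev number $Z_k([-b,-a],[a,b])$~\cite{akhiezer}. The two bounds are Eq.~(3.1) and Corollary~3.2 of~\cite{bt}, where $\rho=e^\gamma$. The inequality for $\gamma$ in~\eqref{eq:main} is in the same section of~\cite{bt}.

Two elementary estimates hold when the rates lie in $[1,\kappa]$. First, $\|X\|\le\|\Delta\|$ in~\eqref{eq:Phi}. Expanding in eigenvectors and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:amp}
\phi_\Delta(t)=\sum_\alpha c_\alpha e^{-\lambda_\alpha|t|},\qquad \sum_\alpha|c_\alpha|\le\|\Delta\| .
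\end{equation}
Second, $\mathrm{Re}\,[(\kappa+i\om)/(\lambda+i\om)]\ge1$ for $0<\lambda\le\kappa$. Taking a convex combination,
\begin{equation}\label{eq:R1}
|(\kappa+i\om)\Rh_1(i\om)|\ge1 .
\end{equation}

We prove both parts of Theorem~\ref{th:time} together. Let $\cV$ be the space of symmetric matrices supported on $H\times H$, or of the diagonal ones if $A$ is known. Its dimension $n$ is $M$ or $h$, respectively.

\emph{Choice of the rival.} For $\Delta\in\cV$ we have $\sum_\alpha\lambda_\alpha c_\alpha=(AX)_{11}=\Delta_{11}=0$. It follows that $(\kappa^2+\om^2)\Phi_\Delta(i\om)$ is the Fourier transform of
\[
g(t)=\sum_\alpha a_\alpha e^{-\lambda_\alpha|t|},\qquad a_\alpha=(\kappa^2-\lambda_\alpha^2)c_\alpha .
\]
Let $\widehat g(s)=\sum_\alpha a_\alpha/(s+\lambda_\alpha)$. Let $z_1,\dots,z_{n-1}$ be optimal in~\eqref{eq:zol} for the interval $[1,\kappa]$, and set $b(s)=\prod_i(s-z_i)/(s+z_i)$. Then $|b|\le\beta=2e^{-\gamma(n-1)}$ on $[1,\kappa]$.

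Requiring $\widehat g$ to vanish at the $z_i$, with multiplicity, imposes $n-1$ linear conditions on $\Delta$. Take a nonzero solution and scale it as in Lemma~\ref{lem:blow}, so that $\|\Delta\|=1$. The rational function $\widehat g/b$ vanishes at infinity and has at most simple poles, located at the $-\lambda_\alpha$. Since $1/b(s)=b(-s)$, its partial fractions give
\[
\widehat g(s)=b(s)\sum_\alpha\frac{a_\alpha b(\lambda_\alpha)}{s+\lambda_\alpha}.
\]
On the imaginary axis $|b|=1$, so $|\widehat g(i\om)|\le\kappa^2\beta/\sqrt{1+\om^2}$. By Plancherel's identity,
\begin{equation}\label{eq:g}
\|g\|_{L^2(\R)}^2=\frac1\pi\int d\om\,|\widehat g(i\om)|^2\le\kappa^4\beta^2 .
\end{equation}
By Lemma~\ref{lem:blow}, the noise matrix $I+\eps\Delta$ defines a rival for some $\eps<1$. If $A$ is known, $\Delta$ is diagonal and no rotation is needed. What follows holds for every $\eps\in(0,1)$.

\emph{Distance between the records.} Take $y_0$ from Lemma~\ref{lem:reduce} and consider the Gaussian noise $z=\dot y_0+\kappa y_0$. By~\eqref{eq:R1}, its spectrum is at least $2\theta$ in both systems. Its two covariance kernels differ by $\eps g(t-t')$. The path of $y_0$ on $[0,\tau]$ is determined by the variables $\int du\,z(u)\psi(u)$, with $\psi$ in
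\[
\mathcal H=L^2[0,\tau]\oplus\R\psi_0,\qquad \psi_0(u)=\sqrt{2\kappa}\,e^{\kappa u}\,\mathbf 1_{u<0}.
\]
The unit vector $\psi_0$ accounts for $y_0(0)$. The two covariance operators on $\mathcal H$ satisfy $\Gamma,\Gamma'\succeq2\theta$. By Young's inequality and $\|\psi_0\|_1^2=2/\kappa$, their difference $E=\Gamma'-\Gamma$ has Hilbert--Schmidt norm
\[
\|E\|_{\rm HS}^2\le\tau\|g\|_2^2+\|g*\psi_0\|_2^2\le(\tau+2)\kappa^4\beta^2 .
\]
On any finite-dimensional subspace of $\mathcal H$, the sum of the two Kullback--Leibler divergences between the Gaussian laws is
\begin{equation}\label{eq:KL}
\tfrac12\Tr(\Gamma^{-1}E\,\Gamma'^{-1}E)\le\frac{(\tau+2)\kappa^4\beta^2}{8\theta^2},
\end{equation}
where the operators are compressed to that subspace. The bound passes to $\mathcal H$ by monotone convergence of relative entropy.

A confirming experiment has total variation distance at least $1/2$ between the two records. By Lemma~\ref{lem:reduce} and Pinsker's inequality, each divergence is then at least $1/2$. So the right side of~\eqref{eq:KL} is at least $1$, which is~\eqref{eq:time}. \qed

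\section{Generic networks}
\label{app:generic}

We prove Lemma~\ref{lem:generic}. Fix a visible $A$, and let $U$ be a Haar-distributed orthogonal matrix with $Ue_1=e_1$. The polynomial~\eqref{eq:pv} of $U^\top AU$ and $v$ is the polynomial $p_{Uv}$ of $A$. We show that each property holds almost surely for $U^\top AU$. This suffices by Fubini's theorem, because conjugation preserves Lebesgue measure and almost every $A$ is visible.

\emph{(i) Rigidity.} Let $u_\alpha$ and $v_\alpha$ be the components of $e_1$ and $v$ in the eigenbasis of $A$. Then $p_v(-\lambda_\alpha)=L'(-\lambda_\alpha)u_\alpha v_\alpha$, so
\[
|v|^2=\sum_\alpha m_\alpha\,p_v(-\lambda_\alpha)^2,\qquad m_\alpha=\big(L'(-\lambda_\alpha)u_\alpha\big)^{-2}>0 .
\]
Suppose that $w$ violates the rigidity of $v\ne0$. Write $p_v=ab$ and $p_w=\tilde ab$, with $a,\tilde a$ real and coprime and $a$ monic. From $a(s)a(-s)=\tilde a(s)\tilde a(-s)$ we get $\tilde a(s)=\pm a(-s)$. Since $w\ne\pm v$, the degree $k$ of $a$ is at least $1$. The condition $|w|=|v|$ becomes
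\[
\sum_\alpha m_\alpha\,b(-\lambda_\alpha)^2\,\big[a(\lambda_\alpha)^2-a(-\lambda_\alpha)^2\big]=0 .
\]
For fixed $k\le D-2$, the pair $(a,b)$ has $D-1$ real parameters. The left side is a polynomial in them, and it is positive for $a=(s+1)^k$, $b=1$. Its zeros thus form a null set. The image of this set under the smooth map $(a,b)\mapsto ab$, into a space of the same dimension, is null too. Hence the non-rigid vectors form a null cone, and each $Ue_j$ is almost surely rigid.

\emph{(ii) Injectivity on $H$.} We first construct real polynomials $q_1,\dots,q_h$, of degree less than $M$, such that for symmetric $\Delta$
\begin{equation}\label{eq:ind}
\sum_{jk}\Delta_{jk}q_j(s)q_k(-s)\equiv0\quad\Longrightarrow\quad\Delta=0 .
\end{equation}
For $h=1$ take $q_1=1$. Suppose that $q_1,\dots,q_h$ satisfy~\eqref{eq:ind}. They are then linearly independent. So there are distinct $s_0,\dots,s_h>0$ for which the $h$ vectors $(q_j(-s_i))_i\in\R^{h+1}$ are independent. Put $Q(s)=\prod_i(s-s_i)$ and $\tilde q_j=Qq_j$. The vectors $(\tilde q_j(-s_i))_i$ are still independent, since $Q(-s_i)\ne0$. Choose $\tilde q_{h+1}$, of degree at most $h$, which completes them to a basis and does not vanish at any $s_i$. A generic choice does both. All the new degrees are less than $M+h+1=(h+1)(h+2)/2$.

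Now evaluate a relation of the form~\eqref{eq:ind} for the $\tilde q_j$ at $s=s_i$. Only $j=h+1$ survives, and we get $\sum_k\Delta_{h+1,k}\tilde q_k(-s_i)=0$ for all $i$. So the last row and column of $\Delta$ vanish. Dividing by $Q(s)Q(-s)$ and using~\eqref{eq:ind} shows that the rest vanishes. This completes the induction.

If $M<D$, the $q_j$ have the form $p_{v_j}$. The tuples $(v_1,\dots,v_h)$ for which~\eqref{eq:ind} fails therefore form a proper algebraic set, which independent Gaussian vectors avoid almost surely. For independent vectors the property depends only on their span. The span of the Gaussian vectors has the same law as that of $\{Ue_j\}_{j\in H}$, which proves (ii).

\emph{(iii) Injectivity on diagonal matrices.} By Gram--Schmidt orthogonalisation, there is a $U$ with $\deg p_{Ue_j}=j-2$ for all $j\ge2$. Changing the sign of one column gives such a $U$ in the other component of the group. For these $U$, the $D-1$ even polynomials $p_{Ue_j}(s)p_{Ue_j}(-s)$ have different degrees and are independent. The determinant of their coefficients is analytic in $U$, so it is almost surely nonzero. \qed

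\section{Networks which attain the bound}
\label{app:sharp}

We prove Theorem~\ref{th:sharp}, with $\cV$ and $n$ as in Appendix~\ref{app:time}. The symbol $\cE\ge1$ denotes a factor bounded by $e^{O(h\ln h)}$ if $n=M$, and by $h^{O(1)}$ if $n=h$. It may change from line to line. Constants depend only on $\kappa$ and $\sigma_0$. We first build a visible $A$, of size $n+1$ and with rates in $[1,\kappa]$, such that
\begin{equation}\label{eq:cond}
\|\phi_\Delta\|_{L^2(0,\infty)}\ge\varrho\|\Delta\|\quad\text{for all }\Delta\in\cV,\qquad \varrho=e^{-\gamma n}/\cE .
\end{equation}

\subsection{Choice of the hidden rates}

Let $d_1^0<\dots<d_n^0$ maximise $\prod_{\alpha<\beta}[d_\alpha,d_\beta]$ in the interval from $\kappa^{1/n}$ to $\kappa^{1-2/n}$. These are Fekete points. Each $d^0_\alpha$ maximises $\prod_{\beta\ne\alpha}[d,d_\beta^0]$ over $d$, so the lower bound in~\eqref{eq:zol} applies to it, with exponent $\gamma(\kappa^{1-3/n})=\gamma+O(1/n)$. Define the intervals
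\[
I_\alpha=\{d^0_\alpha\kappa^{u/n^2}:\ \alpha-1\le u\le\alpha\}.
\]
They lie between $\kappa^{1/n}$ and $\kappa^{1-1/n}$. Their lengths, and the distances between their left ends, are at least $n^{-2}\ln\kappa$. For any choice of $d_\alpha\in I_\alpha$ we have $d_\beta/d_\alpha\ge d^0_\beta/d^0_\alpha$ when $\beta>\alpha$. Since $[d,d']$ increases with the ratio of the larger number to the smaller,
\begin{equation}\label{eq:fekete}
\prod_{\beta\ne\alpha}[d_\alpha,d_\beta]\ge c\,e^{-\gamma n}\qquad\text{for every }\alpha ,
\end{equation}
with a constant $c>0$.

\subsection{Choice of the couplings}

For $j\le h$, let $d_j$ be the left end of $I_j$, and let $v_j$ be the $j$th unit vector of $\R^h$. Put $r_0(s)=\sum_{j\le h}v_j/(s+d_j)$. We shall choose unit vectors $v_\alpha\in\R^h$ and points $d_\alpha\in I_\alpha$, for $h<\alpha\le n$, so that the functionals $\ell_\alpha(B)=v_\alpha^\top Br_0(d_\alpha)$ satisfy
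\begin{equation}\label{eq:auerbach}
\|B\|\le\cE_1\max_{\alpha\le n}|\ell_\alpha(B)|\qquad(B\in\cV).
\end{equation}
Here $\cE_1$ is a fixed factor of type $\cE$, and elements of $\cV$ are read as $h\times h$ matrices. For diagonal $B$ we have $\ell_j(B)=B_{jj}/2d_j$. This settles the case $n=h$, with $\cE_1=2\kappa$.

Let $n=M$, and take $h$ equally spaced points $x_i$ spanning $I_\alpha$. The inverse of the Cauchy matrix $1/(x_i+d_j)$ has entries
\[
\frac{\prod_{k\le h}(x_i+d_k)(x_k+d_j)}{(x_i+d_j)\prod_{k\ne i}(x_i-x_k)\prod_{k\ne j}(d_j-d_k)} .
\]
All differences here are at least $h^{-1}n^{-2}\ln\kappa$ in size, so the entries are bounded by $\cE$. Thus $|a|\le\cE\max_{d\in I_\alpha}|a^\top r_0(d)|$ for all $a\in\R^h$. Taking $a=Bv$ gives
\begin{equation}\label{eq:norming}
\|B\|\le\cE\max_{|v|=1,\ d\in I_\alpha}|v^\top Br_0(d)|\qquad\text{for every }\alpha .
\end{equation}

Let $Z\subset\cV$ be the common kernel of $\ell_1,\dots,\ell_h$. It is complementary to the diagonal matrices, so it has dimension $n-h$. Choose the remaining pairs $(v_\alpha,d_\alpha)$ to maximise the absolute determinant of $\ell_{h+1},\dots,\ell_n$ on $Z$. The maximum is positive, because by~\eqref{eq:norming} these functionals can be chosen one at a time so that each reduces the common kernel.

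Let $B^\alpha\in Z$ be the dual basis. Replacing $\ell_\alpha$ by another admissible functional $\ell$ multiplies the determinant by $\ell(B^\alpha)$. Hence $|\ell(B^\alpha)|\le1$, and~\eqref{eq:norming} gives $\|B^\alpha\|\le\cE$. Any $B\in\cV$ can be written as
\[
B=\Lambda+\sum_{\alpha>h}\ell_\alpha(B-\Lambda)B^\alpha,\qquad \Lambda=\diag\big(2d_j\ell_j(B)\big).
\]
Since $|\ell_\alpha(\Lambda)|\le\sqrt h\,\|\Lambda\|$, this proves~\eqref{eq:auerbach}.

In both cases, set $w_\alpha=v_\alpha$ for $\alpha\le h$ and $w_\alpha=v_\alpha/(2n\cE_1)$ for $\alpha>h$. Let $r(s)=\sum_{\alpha\le n}w_\alpha/(s+d_\alpha)$. Then $|r(d_\alpha)-r_0(d_\alpha)|\le1/(2\cE_1)$, so~\eqref{eq:auerbach} gives $\max_\alpha|v_\alpha^\top Br(d_\alpha)|\ge\|B\|/(2\cE_1)$. Consequently
\begin{equation}\label{eq:res}
\max_\alpha|w_\alpha^\top Br(d_\alpha)|\ge\|B\|/\cE\qquad(B\in\cV).
\end{equation}

\subsection{The network}

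Let $W$ be the $h\times n$ matrix with columns $w_\alpha$. Then $I\preceq WW^\top\preceq2I$. With $P=(WW^\top)^{-1/2}$, the rows of $PW$ are orthonormal. Complete them to an $n\times n$ orthogonal matrix $U$, and let $H$ label these rows. If $n=h$, then $P=U=I$. With $\mathbf 1=(1,\dots,1)^\top$ and $\eta=n^{-3/2}\ln\kappa$, define
\[
A=\begin{pmatrix}1&0\\0&U\end{pmatrix}
\begin{pmatrix}\sqrt\kappa&-\eta\mathbf 1^\top\\-\eta\mathbf 1&\diag(d_\alpha)\end{pmatrix}
\begin{pmatrix}1&0\\0&U^\top\end{pmatrix}.
\]
The off-diagonal part of the middle matrix has norm $n^{-1}\ln\kappa$. Its diagonal entries are at least that far from $1$ and from $\kappa$, so the rates lie in $[1,\kappa]$. The matrix $A$ is visible because the $d_\alpha$ are distinct and $\eta\ne0$.

Solving for the first column of $(s+A)^{-1}$ gives $(\Rh_j)_{j\in H}=\eta\Rh_1Pr$. Therefore
\[
\Phi_\Delta(s)=2\eta^2\Rh_1(s)\Rh_1(-s)\,r(-s)^\top Br(s),\qquad B=P\Delta P\in\cV,\qquad \|B\|\ge\|\Delta\|/2 .
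\]
Consider the rational function
\[
F(s)=\frac{r(-s)^\top Br(s)}{(s+\kappa)^2}\prod_{\beta\le n}\frac{s-d_\beta}{s+d_\beta}.
\]
It has no pole in $\mathrm{Re}\,s\ge0$ and vanishes at infinity, so it is the Laplace transform of a function in $L^2(0,\infty)$. By~\eqref{eq:R1}, $|F(i\om)|\le|\Phi_\Delta(i\om)|/2\eta^2$. Plancherel's identity and the Cauchy--Schwarz inequality then give
\[
\frac{\|\phi_\Delta\|_{L^2(0,\infty)}}{2\eta^2}\ \ge\ |F(d_\alpha)|
=\frac{|w_\alpha^\top Br(d_\alpha)|}{2d_\alpha(d_\alpha+\kappa)^2}\prod_{\beta\ne\alpha}[d_\alpha,d_\beta].
\]
Together with~\eqref{eq:fekete} and~\eqref{eq:res}, this proves~\eqref{eq:cond}.

\subsection{The test}

Put $\delta=\min\{1/2,\ \sigma_0/(4\kappa D)\}$. Every rival has $\|T'-I\|\ge\delta$. Indeed, if $\|T'-I\|=\delta'<\delta$, then $C'\preceq(1+\delta')A'^{-1}$, and~\eqref{eq:sigma} gives $\sigma\le2\delta'\Tr A'/(1-\delta')<\sigma_0$.

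Let $t_0=\ln(1/\varrho)$, and write $\|\cdot\|_0$ for the norm of $L^2(0,t_0)$. By~\eqref{eq:amp}, $|\phi_\Delta(t)|\le\|\Delta\|e^{-|t|}$. Hence~\eqref{eq:cond} gives $\|\phi_\Delta\|_0\ge\varrho\|\Delta\|/\sqrt2$.

Call a rival \emph{near} if $\|OA'O^\top-A\|<\zeta$ for some orthogonal $O$ acting only on $H$, and \emph{far} otherwise. For a near rival, write $OT'O^\top=I+\Delta$, so that $\|\Delta\|\ge\delta$. The correlation function is linear in the noise matrix and continuous in the stiffness. We can therefore fix $\zeta>0$ so small that replacing $OA'O^\top$ by $A$ changes it by at most $\varrho\|\Delta\|/5$ in the norm $\|\cdot\|_0$, for all near rivals. The correlation functions $\cC'$ of the rival and $\cC$ of $(A,I)$ then satisfy
\begin{equation}\label{eq:sep}
\|\cC'-\cC\|_0\ge\varrho\|\Delta\|/2 .
\end{equation}
If $A$ is known, all rivals are near, with $O=I$.

\emph{First stage.} Record $y$ without intervening, and form
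\[
\cC_{\rm emp}(t)=\frac1{\tau_1}\int_0^{\tau_1}du\,y(u)y(u+t),\qquad 0\le t\le t_0 .
\]
Under a network $(A',T')$ with rates in $[1,\kappa]$, this has mean $\cC'(t)$. By Wick's theorem and~\eqref{eq:amp}, its variance is at most $2\tau_1^{-1}\int_\R\cC'^2\le2\|T'\|^2/\tau_1$. The stage is passed if $\|\cC_{\rm emp}-\cC\|_0\le\varrho\delta/4$. By~\eqref{eq:sep}, a near rival can pass only if $\|\cC_{\rm emp}-\cC'\|_0\ge\varrho\|\Delta\|/4$. Also $\|T'\|/\|\Delta\|\le3/(2\delta)$. Markov's inequality now bounds by $72t_0/(\tau_1\varrho^2\delta^2)$ both the probability that $(A,I)$ fails and the probability that a near rival passes. We take $\tau_1=576t_0/(\varrho\delta)^2$, which makes this bound $1/8$.

\emph{Second stage.} Apply a force $f_0$ to each $j\in J$ in turn, for one unit of time each. The mean of $y$ during this stage is $f_0\mu_{A'}(t)$, where $\mu_{A'}$ depends continuously on $A'$. The fluctuations about the mean do not depend on $f_0$.

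If $\mu_{A'}=\mu_A$, then $R'_j=R_j$ for each $j\in J$ in succession, by analyticity. Equation~\eqref{eq:O} then holds with $Oe_j=e_j$ on $J$, so the rival is near. The stiffness matrices with rates in $[1,\kappa]$ which fail the nearness condition form a compact set. Hence there is $\chi>0$ such that $\max_t|\mu_{A'}(t)-\mu_A(t)|\ge\chi$ for all far rivals.

The stage is passed if $\max_t|y(t)-f_0\mu_A(t)|\le a$. We fix $a$, independently of $f_0$, so that $(A,I)$ passes with probability at least $7/8$. For a far rival to pass, a certain Gaussian variable $y(t)$ must fall in an interval of length $2a$, at distance at least $f_0\chi-a$ from its mean. A Gaussian density at distance $x$ from its mean is at most $1/x$, whatever the variance. The probability is thus at most $2a/(f_0\chi-a)$, which equals $1/4$ for $f_0=9a/\chi$.

We accept if both stages are passed. This confirms $(A,I)$ in a time at most $\tau_1+t_0+D\le\cE e^{2\gamma n}$. Together with Theorem~\ref{th:time}, this proves Theorem~\ref{th:sharp}. \qed

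\end{document}
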